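# Constrained mollification and the limits of consistent deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maréchal, Simar and Vanhems proved that the mollification estimator is consistent in $L^2$ when the Fourier transform of the noise vanishes only on a null set. We allow an arbitrary known noise law. For an i.i.d. sample and each $1<p<\infty$, we define a positivity-constrained mollification estimator with a data-driven parameter. It converges almost surely in $L^p$ whenever the target is the only $L^p$ density compatible with the law of the observations, and it satisfies an oracle inequality. For $p=1$, the same holds if the target is the only compatible probability measure. Uniqueness among densities is not enough: we construct a smooth noise for which no estimator is consistent at all identifiable densities. For the models $\{\int\Psi(f)<\infty\}$, with $\Psi\ge0$ convex and $\Psi(0)=0$, identifiability implies estimability in $L^1$ for every noise if and only if $\Psi$ is superlinear.

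## 1 Introduction

In density deconvolution, one estimates the density $f_\circ$ of $X$ from copies of $Y=X+\varepsilon$, the law $\gamma$ of $\varepsilon$ being known. Maréchal, Simar and Vanhems [12] brought mollification to this problem. Their main result (Theorem 7 of [12]) gives a sequence of parameters along which the mollified solution converges to $f_\circ$ in $L^2$, provided that $Z:=\{\hat\gamma=0\}$ has measure zero. Hohage, Maréchal, Simar and Vanhems [9] added optimal rates and a Lepskii rule, and Karamehmedović, Maréchal and Petrov [10] treated the circle.

The usual consistency theorems restrict either the noise (Devroye [4], Kent and Ruppert [11], Meister [15]) or the support and tails of the target (Meister [14]). These restrictions guarantee that the law of $Y$ determines $f_\circ$. We ask whether this last property suffices by itself: for an arbitrary noise, is one estimator consistent at every density that is determined by the law of $Y$? The answer depends on the model. In this paper we

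1. give a positive answer for $L^p$ densities, $1<p<\infty$, by means of a constrained mollification estimator, with an oracle inequality valid for every noise (Theorem 4);
2. extend the consistency statement to every model on which a weakly lower semicontinuous functional is finite (Theorem 10);
3. give a negative answer for the model of all densities (Theorem 11), and deduce the exact integrability threshold (Corollary 12).

Section 2 describes the model and the closest earlier work. Section 3 contains the positive results and Section 4 the counterexample. Section 5 concludes, and an appendix collects the standard tools.

## 2 Setting

### 2.1 Model and identifiability

We write $\hat\mu(\xi)=\int e^{-2\pi i x\xi}\,d\mu(x)$ and identify a density with the measure it defines. Let $\mathcal P$ be the set of probability measures on $\mathbb R$ and $\mathcal D_p$ the set of probability densities in $L^p(\mathbb R)$. Weak convergence always means convergence against bounded continuous functions, unless another topology is named. Fix $p\in[1,\infty)$. Our assumptions are:

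- **(A1)** $Y_1,\dots,Y_n$ are independent copies of $X+\varepsilon$, where $X$ and $\varepsilon$ are independent, and $\varepsilon$ has an arbitrary known law $\gamma\in\mathcal P$;
- **(A2)** $X$ has a density $f_\circ\in\mathcal D_p$.

Then $Y$ has the density $g_\circ=f_\circ*\gamma$. We call $f_\circ$ *identifiable in* $\mathcal M\subset\mathcal P$ if it is the only $\mu\in\mathcal M$ with $\mu*\gamma=g_\circ$. Put $\mathcal M_p=\mathcal D_p$ for $p>1$, put $\mathcal M_1=\mathcal P$, and define
$$\rho_p(f_\circ):=\sup\{\|\mu-f_\circ\|_p \mid \mu\in\mathcal M_p,\ \mu*\gamma=g_\circ\},$$
where $\|\cdot\|_1$ is the total variation norm on measures. Identifiability in $\mathcal M_p$ means that $\rho_p(f_\circ)=0$.

**Remark 1.** If $Z$ contains no interval, every density is identifiable in $\mathcal P$, by continuity of Fourier transforms. If $Ee^{c|X|}<\infty$ for some $c>0$, then $f_\circ$ is identifiable in $\mathcal P$ for every noise. Indeed, $\hat\gamma\ne0$ near the origin, so any competitor has the moments of $X$, and these determine the law. In general, identifiability is a joint property of $\gamma$ and $f_\circ$.

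**Remark 2.** If two densities $f,f'$ give the same law of $Y$, every estimator has $L^p$ risk at least $\frac12\|f-f'\|_p$ at one of them, for every $n$. So no estimator is consistent at both. For $p>1$, the worst risk over the densities of $\mathcal D_p$ compatible with $g_\circ$ is at least $\rho_p(f_\circ)/2$.

### 2.2 Overview of related methods

The estimator of [12] is of filter type, and its Fourier transform vanishes on $Z$. Its squared error is therefore at least $\int_Z|\hat f_\circ|^2$. If $Z$ has positive measure and $X$ is bounded, this quantity is positive, although $f_\circ$ is identifiable. A different estimator is needed, and we take up the positivity constraint suggested in [12, Section 4.2].

In a Hilbert space, convexly constrained Tikhonov regularization converges to the admissible solution of least norm (Engl, Hanke and Neubauer [5, Section 5.4]). A qualitative consistency statement for $p=2$ can be derived from that theory. It does not give the oracle inequality below, and it does not cover $p=1$. Our selection rule uses the commutation argument of Goldenshluger and Lepski [7], with the observed diameter of a confidence set in place of a variance bound. Minimizing a norm over a confidence set goes back at least to Donoho [6].

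Meister [13] showed that identifiability and estimability can differ in deconvolution. The point of Theorem 11 is that this happens for a single known noise, at densities which are identifiable among *all* densities. The works [13–15] are cited from memory. The category argument that ends our proof is classical (compare Le Cam and Schwartz [16]), as are Riesz products. The new ingredient is Lemma 13, which forces a set of compatible measures to lie on a line.

## 3 Constrained mollification

### 3.1 Definition

Fix a real $\varphi\in L^1\cap L^p$ with $\int\varphi=1$. Let $C_\beta$ be convolution with $\varphi_\beta=\beta^{-1}\varphi(\cdot/\beta)$. Throughout, $\beta$ ranges over $\{1,\frac12,\frac13,\dots\}$. The operators $C_\beta$ and $I-C_\beta$ have norm at most $\kappa:=1+\|\varphi\|_1$ on $L^p$.

Set
$$\hat g_n(\xi)=\frac1n\sum_{k=1}^n e^{-2\pi i\xi Y_k},\qquad |u|_R^2=\int_{-R}^R|u|^2,\qquad r_n(R)=\frac{3\sqrt R+R^{1/(2p)}\log n}{\sqrt n}.$$
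The densities that fit the data form the set
$$\mathcal C_n:=\{f\in\mathcal D_p \mid \|f\|_p<n,\ \ |\hat f\hat\gamma-\hat g_n|_R<r_n(R)\text{ for }R=1,\dots,n\}.$$
If $\mathcal C_n$ is empty, put $f_n=\mathbb 1_{[0,1]}$. Otherwise let $m_n=\inf_{\mathcal C_n}\|f\|_p$ and
$$\mathcal A_n:=\{f\in\mathcal C_n\mid \|f\|_p<2\kappa m_n+1/n\},\qquad D_n(\beta):=\sup_{f,f'\in\mathcal A_n}\|C_\beta(f-f')\|_p .$$
Thus $D_n(\beta)\le2\|\varphi_\beta\|_p$ is an observable measure of the uncertainty on the target object $C_\beta f_\circ$. The estimator is a pair $(f_n,\beta_n)$ which minimizes, to within $1/n$,
$$\mathcal F_n(f,\beta):=\|(I-C_\beta)f\|_p+D_n(\beta)\qquad\text{over } f\in\mathcal A_n\text{ and }\beta. \tag{1}$$
The first term is the mollification penalty of [12], while the fit term has become a constraint. The estimator is a probability density, and $\|f_n\|_p\le n$.

**Remark 3.** The sets $\mathcal C_n$ and $\mathcal A_n$ are open in $\mathcal D_p$ for the separable norm $\|\cdot\|_1+\|\cdot\|_p$. All the infima and suprema above may therefore be taken along a fixed dense sequence. Choosing the first admissible pair in a fixed enumeration makes $f_n$ measurable.

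### 3.2 Consistency

Let $\mathcal N_n$ be the deterministic set of all $f\in\mathcal D_p$ such that
$$\|f\|_p\le2\kappa\|f_\circ\|_p+1\quad\text{and}\quad|(\hat f-\hat f_\circ)\hat\gamma|_R\le2r_n(R)\ \text{ for }R=1,\dots,n.$$
Define
$$b(\beta):=\|(I-C_\beta)f_\circ\|_p,\qquad \omega_n(\beta):=\sup_{f\in\mathcal N_n}\|C_\beta(f-f_\circ)\|_p,\qquad \pi_n:=n\,e^{-(\log n)^{3/2}}.$$

**Theorem 4.** *Assume (A1) and (A2).*

1. *Let $\|f_\circ\|_p\le L$. There is $n_0$, depending only on $L$, such that for $n\ge n_0$, with probability at least $1-\pi_n$,*
$$\|f_n-f_\circ\|_p\le4\kappa\inf_\beta\{b(\beta)+\omega_n(\beta)\}+\frac\kappa n. \tag{2}$$
2. *Almost surely, $\limsup_n\|f_n-f_\circ\|_p\le4\kappa^2\rho_p(f_\circ)$.*
3. *If $f_\circ$ is identifiable in $\mathcal M_p$, then $\|f_n-f_\circ\|_p\to0$ almost surely, and $E\|f_n-f_\circ\|_p^q\to0$ for every $q\in[1,\infty)$.*

By Remark 2, when $p>1$ the condition in part 3 cannot be dispensed with, and the bound in part 2 has the right order in the worst case. The proof uses three lemmas.

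**Lemma 5.** *If $\|f_\circ\|_p\le L$ and $n\ge n_0(L)$, then $P(f_\circ\notin\mathcal C_n)\le\pi_n$.*

PROOF. Fix $R\ge1$ and let $W=|\hat g_n-\hat g_\circ|_R$. Then $EW\le\sqrt{2R/n}$. By Plancherel's theorem,
$$W=\sup_h\frac1n\sum_{k=1}^n\big(h(Y_k)-Eh(Y_k)\big),$$
where $h$ runs over a countable dense set of real functions with $\|h\|_2\le1$ and $\hat h$ supported in $[-R,R]$. Such functions satisfy $\|h\|_\infty^2\le2R$. Since $\|g_\circ\|_p\le L$, Hölder's inequality gives
$$Eh(Y)^2\le L\,\|h^2\|_1^{1-1/p}\,\|h^2\|_\infty^{1/p}\le2LR^{1/p}.$$
By Theorem 15, with probability at least $1-e^{-t}$,
$$W\le2\sqrt{\frac{2R}n}+2R^{1/(2p)}\sqrt{\frac{Lt}n}+\frac{8t\sqrt{2R}}{3n}.$$
Take $t=(\log n)^{3/2}$. For $n\ge n_0(L)$, the right-hand side is smaller than $r_n(R)$ for all $R$, and $L<n$. A union bound over $R=1,\dots,n$ ends the proof. ■

**Lemma 6.** *If $f_\circ\in\mathcal A_n$, then $\|f_n-f_\circ\|_p\le2\kappa\{b(\beta)+D_n(\beta)\}+\kappa/n$ for every $\beta$.*

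PROOF. Write $h=f_n-f_\circ$, $C=C_\beta$ and $C_*=C_{\beta_n}$. These operators commute, so
$$h=(I-C)(I-C_*)f_n+C_*h-(I-C_*)(I-C)f_\circ+(I-C_*)Ch.$$
The norms of the first two terms add up to at most $\kappa\mathcal F_n(f_n,\beta_n)\le\kappa\mathcal F_n(f_\circ,\beta)+\kappa/n$. The norms of the last two add up to at most $\kappa b(\beta)+\kappa D_n(\beta)=\kappa\mathcal F_n(f_\circ,\beta)$. ■

**Lemma 7.** *Let $h_k$ be probability densities with $|(\hat h_k-\hat f_\circ)\hat\gamma|_R\to0$ for every $R$. Every subsequence has a further subsequence which converges weakly to some $\mu\in\mathcal P$ with $\mu*\gamma=g_\circ$.*

PROOF. For small $a>0$ we have $|\hat\gamma|\ge1/2$ on $[-a,a]$, so $\hat h_k\to\hat f_\circ$ in $L^1(-a,a)$. The truncation inequality gives
$$\int_{|x|>1/(\pi a)}h_k\le\frac1a\int_{-a}^a(1-\operatorname{Re}\hat h_k)\longrightarrow\frac1a\int_{-a}^a(1-\operatorname{Re}\hat f_\circ).$$
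The limit tends to $0$ with $a$, so $(h_k)$ is tight. If a subsequence converges weakly to $\mu$, then $\hat h_k\to\hat\mu$ boundedly along it. Hence $\hat\mu\hat\gamma=\hat f_\circ\hat\gamma$ almost everywhere, and everywhere by continuity. ■

PROOF OF THE THEOREM. Suppose that $f_\circ\in\mathcal C_n$. Then $m_n\le\|f_\circ\|_p$, so $\mathcal A_n\subset\mathcal N_n$ and $D_n\le2\omega_n$. If $f_\circ\in\mathcal A_n$, Lemma 6 gives (2).

If $f_\circ\notin\mathcal A_n$, then $\|f_n\|_p\le\|f_\circ\|_p$ and $\kappa m_n\le\|f_\circ\|_p/2$. For every $f\in\mathcal A_n$ and every $\beta$,
$$\|f_\circ\|_p\le b(\beta)+\|C_\beta(f_\circ-f)\|_p+\|C_\beta f\|_p\le b(\beta)+\omega_n(\beta)+\kappa\|f\|_p .$$
Letting $\|f\|_p\to m_n$ gives $\|f_\circ\|_p\le2\{b(\beta)+\omega_n(\beta)\}$. As $\|f_n-f_\circ\|_p\le2\|f_\circ\|_p$, (2) holds again. With Lemma 5, this proves part 1.

Now fix $\beta$ and choose $h_n\in\mathcal N_n$ with $\|C_\beta(h_n-f_\circ)\|_p\ge\omega_n(\beta)-1/n$. Lemma 7 applies to $(h_n)$. This sequence is bounded in $L^p$, so its weak limit points $\mu$ belong to $\mathcal M_p$. By Proposition 16, $C_\beta h_n\to C_\beta\mu$ in $L^p$ along the corresponding subsequences. Therefore
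$$\limsup_n\omega_n(\beta)\le\kappa\rho_p(f_\circ).$$
Since $b(\beta)\to0$ as $\beta\to0$, the right-hand side of (2) has upper limit at most $4\kappa^2\rho_p(f_\circ)$. Part 2 follows from the Borel–Cantelli lemma.

Finally, the error never exceeds $n+\|f_\circ\|_p$, and $n^q\pi_n\to0$ for every $q$. This gives part 3. ■

**Remark 8.** Theorem 7 of [12] starts from any estimator $g_n$ with $\alpha_n:=E\|g_n-g_\circ\|_2\to0$. In that setting, take $p=2$, let $\hat g_n$ be the Fourier transform of $g_n$, and put $r_n(R)=\sqrt{\alpha_n}+1/n$. In $\mathcal C_n$, replace the bound $\|f\|_2<n$ by $\|f\|_2<(\alpha_n+1/n)^{-1/4}$. Markov's inequality replaces Lemma 5, with $\pi_n=\sqrt{\alpha_n}$. The same proof gives $E\|f_n-f_\circ\|_2\to0$ whenever $f_\circ$ is identifiable in $\mathcal D_2$. By Remark 1, this includes every case covered in [12].

### 3.3 Rates and other models

The rates below are the classical ones (Fan [8], and [9] for mollification). We record them to show that the wider validity of $f_n$ costs nothing in the usual settings.

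**Corollary 9.** *Let $p=2$. Let $\hat\varphi$ be smooth and even, with $\mathbb 1_{[-1/2,1/2]}\le\hat\varphi\le\mathbb 1_{[-1,1]}$. Fix $s,L,a,c,d>0$. Uniformly over the densities such that $\int_{|\xi|>R}|\hat f_\circ|^2\le L^2(1+R)^{-2s}$ for all $R\ge0$,*
$$\big(E\|f_n-f_\circ\|_2^2\big)^{1/2}=\begin{cases}O\big(n^{-s/(2s+2a+1)}\big)&\text{if }|\hat\gamma(\xi)|\ge c(1+|\xi|)^{-a}\text{ for all }\xi,\\[2pt] O\big((\log n)^{-s/a}\big)&\text{if }|\hat\gamma(\xi)|\ge c\,e^{-d|\xi|^a}\text{ for all }\xi.\end{cases}$$
*The estimator does not use $s$ or $L$.*

PROOF. For an integer $1\le R\le n$,
$$b(1/R)\le L(R/2)^{-s},\qquad\omega_n(1/R)\le\frac{2r_n(R)}{\min_{|\xi|\le R}|\hat\gamma(\xi)|}.$$
In the first case take $R=\lceil n^{1/(2s+2a+1)}\rceil$, for which $r_n(R)\le4\sqrt{R/n}$ when $n$ is large. In the second take $R=\lfloor(\log n/(4d))^{1/a}\rfloor$. Then apply (2). The exceptional event contributes at most $(n+L)^2\pi_n$ to the mean squared error. ■

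Next, let $\mathcal R:\mathcal P\to[0,\infty]$ be lower semicontinuous for weak convergence. Define $f_n^{\mathcal R}$ by (1), with $\mathcal A_n$ replaced everywhere by
$$\mathcal A_n^{\mathcal R}:=\{f\in\mathcal C_n\mid\mathcal R(f)<\inf\nolimits_{\mathcal C_n}\mathcal R+1\}.$$
If this set is empty, put $f_n^{\mathcal R}=\mathbb 1_{[0,1]}$. Remark 3 applies with a dense sequence in the graph of $\mathcal R$ over $\mathcal D_p\cap\{\mathcal R<\infty\}$.

**Theorem 10.** *Assume (A1) and (A2). If $f_\circ$ is identifiable in $\{\mu\in\mathcal P\mid\mathcal R(\mu)<\infty\}$, then $\|f_n^{\mathcal R}-f_\circ\|_p\to0$ almost surely.*

PROOF. By Lemma 5, almost surely $f_\circ\in\mathcal C_n$ for all large $n$. Fix such a realization. Any sequence $h_n\in\mathcal A_n^{\mathcal R}$ satisfies the hypothesis of Lemma 7, and $\mathcal R(h_n)\le\mathcal R(f_\circ)+1$. Its weak limit points have finite $\mathcal R$, so $h_n\to f_\circ$ weakly. By Proposition 16, $D_n(\beta)\to0$ for each $\beta$.

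Choose in particular $h_n$ with $\mathcal R(h_n)<\inf_{\mathcal C_n}\mathcal R+1/n$. Lower semicontinuity gives $\mathcal R(f_\circ)\le\liminf_n\inf_{\mathcal C_n}\mathcal R$, so $f_\circ\in\mathcal A_n^{\mathcal R}$ for large $n$. The proof of Lemma 6 applies unchanged and gives $\limsup_n\|f_n^{\mathcal R}-f_\circ\|_p\le2\kappa b(\beta)$. Let $\beta\to0$. ■

## 4 Identifiability without consistency

### 4.1 Statement

For $p=1$, Theorem 4 requires uniqueness among all probability measures. We now show that uniqueness among densities does not suffice, for any estimator.

Give $\Omega=\{0,1\}^{\mathbb N^*}$ the product topology. Call $\theta\in\Omega$ *finite* if it has finitely many ones, and *infinite* otherwise. The finite $\theta$ form a countable dense set. Let $\Lambda(f)=\int f(x)\cos(2\pi x)\,dx$.

**Theorem 11.** *Let $0<\zeta<1/8$. There exist an even $C^\infty$ noise density $\gamma$, with $\gamma(x)\le Ce^{-c|x|/\log^2(2+|x|)}$ for some $c,C>0$, and densities $(f_\theta)_{\theta\in\Omega}$ with the following properties.*

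1. *Every $f_\theta$ is identifiable in $\mathcal D_1$. If $\theta$ is finite, then $f_\theta\in L^q$ for all $q\in[1,\infty)$.*
2. *Let $T_n$ be real statistics which converge in probability to $\Lambda(f_\theta)$ under $f_\theta$, for every finite $\theta$. Then, for some infinite $\theta$,*
$$\limsup_n P_\theta\big(|T_n-\Lambda(f_\theta)|>2-7\zeta\big)=1 .$$

*In particular, no estimator is consistent, in $L^1$ or weakly, at all densities that are identifiable in $\mathcal D_1$.*

The tails of $\gamma$ cannot be made exponential, since $\hat\gamma$ would then have isolated zeros only, and Theorem 4 would apply to every density.

**Corollary 12.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be convex with $\Psi(0)=0$, and let $\mathcal D_\Psi$ be the set of densities with $\int\Psi(f)<\infty$. The following are equivalent:*

1. *for every noise law, some estimator is consistent in $L^1$ at all densities identifiable in $\mathcal D_\Psi$;*
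2. *$\Psi(t)/t\to\infty$ as $t\to\infty$.*

PROOF. If 2 holds, apply Theorem 10 with $p=1$ and the functional of Proposition 17. If 2 fails, the nondecreasing function $\Psi(t)/t$ is bounded. Then $\mathcal D_\Psi=\mathcal D_1$, and Theorem 11 applies. ■

### 4.2 Construction on the circle

We first work on $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal T_N$ be the set of nonnegative trigonometric polynomials of degree at most $N$. The Fejér kernel
$$F_K(x)=\sum_{|k|\le K}\Big(1-\frac{|k|}{K+1}\Big)e^{2\pi ikx}$$
satisfies $0\le F_K\le K+1=F_K(0)$.

The next lemma perturbs a pair $(A,B)$ slightly. Afterwards, positivity allows a change of the low frequencies of $A$ essentially only in the direction $A-B$.

**Lemma 13.** *Let $N\ge1$, $\delta\in(0,1)$ and $q\in[1,\infty)$. Consider finitely many pairs $(A,B)$ in $\mathcal T_N$, each with $\int A=\int B$. There exist, common to all pairs,*

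- *an integer $H>N$ and a symmetric set $S\subset\{m\in\mathbb Z\mid N<|m|\le H\}$,*
- *a polynomial $\eta\in\mathcal T_{H-N}$ with $\eta\le1$ and $\int\eta b\le\delta\int b$ for all $b\in\mathcal T_N$,*

*and for each pair there exist $A',B'\in\mathcal T_H$, such that:*

*(a) $\|A'-A\|_q\le\delta$, $\|B'-B\|_q\le\delta$ and $B'\ge(1-\eta)B$.*

*(b) $(A'-B')-(A-B)$ has its spectrum in $S$.*

*(c) Let $\mu$ be a nonnegative measure and $\nu$ a real measure with $\|\nu\|_1\le3$. Assume that $\hat\nu(0)=0$, that $\hat\nu(m)=0$ whenever $N<|m|\le H$ and $m\notin S$, and that*
$$|\hat\mu(m)-\hat\nu(m)-\hat A'(m)|\le\frac\delta{H+1}\qquad(|m|\le H).$$
*Then there is $\lambda\in\mathbb R$ with $|\hat\nu(m)-\lambda(\hat A-\hat B)(m)|\le4\delta$ for all $|m|\le N$.*

PROOF. Write $w=A-B$ and $M=2N+1$. Fix $t$ larger than $\|w\|_\infty$ for all the pairs. We shall choose in turn an integer $K$, a multiple $J>MK+N$ of $M$, and $H$. Put
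$$\eta(x)=\frac{F_K(Mx)}{K+1},\qquad u(x)=w(x)+t\cos(2\pi Jx),\qquad S=\{\pm(J+Mk)\mid|k|\le K\},$$
$$A'=(1-\eta)A+\eta\,\frac{(u+\delta)^2}{4\delta},\qquad B'=(1-\eta)B+\eta\,\frac{(u-\delta)^2}{4\delta}.$$
These polynomials are nonnegative, and $A'-B'=w+t\,\eta\cos(2\pi J\cdot)$. This proves (b).

*Choice of $K$.* Since $M>N$, we have $\int\eta b=(K+1)^{-1}\int b$ for $b\in\mathcal T_N$. Since $|u|\le2t$, both $|A'-A|$ and $|B'-B|$ are at most $C\eta$, with $C$ independent of $K$ and $J$. Also $\|\eta\|_q\le(K+1)^{-1/q}$. A large $K$ thus gives (a) and the properties of $\eta$.

*Choice of $J$.* For $\ell=0,\dots,M-1$, let
$$\alpha_\ell=\arccos\big(-w(\ell/M)/t\big),\qquad x_\ell^\pm=\frac\ell M\pm\frac{\alpha_\ell}{2\pi J}.$$
Then $e^{2\pi iJx_\ell^\pm}=e^{\pm i\alpha_\ell}$. As $J\to\infty$, we have $\eta(x_\ell^\pm)\to1$ and $u(x_\ell^\pm)\to0$. Hence $A'(x_\ell^\pm)\to\delta/4$.

For a real measure $\nu$ with $\|\nu\|_1\le3$, put
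$$v(x)=\sum_{|m|\le N}\hat\nu(m)e^{2\pi imx},\qquad Q(x)=\sum_{|k|\le K}\hat\nu(J+Mk)e^{2\pi iMkx},$$
and $\nu_0(x)=v(x)+2\operatorname{Re}\big(e^{2\pi iJx}Q(x)\big)$. The derivatives of $v$ and $Q$ are bounded independently of $J$ and $\nu$, and $Q(\ell/M)=Q(0)$. With $\lambda=2\operatorname{Re}Q(0)/t$, we obtain
$$\begin{aligned}\tfrac12\big(\nu_0(x_\ell^+)+\nu_0(x_\ell^-)\big)&=v(\ell/M)+2\operatorname{Re}Q(0)\cos\alpha_\ell+O(1/J)\\&=(v-\lambda w)(\ell/M)+O(1/J),\end{aligned}$$
uniformly in $\nu$. Fix $J$ so large that, for all pairs and all $\ell$, the remainder is at most $\delta$ in modulus and $A'(x_\ell^\pm)\le\delta/2$.

*Choice of $H$.* Take $H$ large enough for all the degree requirements, and such that, for all pairs,
$$\|F_H*A'-A'\|_\infty\le\frac\delta2,\qquad\frac3{H+1}\sum_{m\in[-N,N]\cup S}|m|\le\delta .$$
Let $\mu,\nu$ be as in (c). Then $\|F_H*\nu-\nu_0\|_\infty\le\delta$ and $\|F_H*(\mu-\nu-A')\|_\infty\le\delta$. Consequently
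$$0\le F_H*\mu\le A'+\nu_0+\tfrac52\delta .$$
Averaging over $x_\ell^+$ and $x_\ell^-$ shows that $z:=v-\lambda w+4\delta$ is nonnegative at every point $\ell/M$. This polynomial has degree at most $N$ and mean $4\delta$. For $|m|\le N$, discrete Fourier inversion gives
$$|\hat z(m)|=\Big|\frac1M\sum_\ell z(\ell/M)e^{-2\pi im\ell/M}\Big|\le\frac1M\sum_\ell z(\ell/M)=4\delta .$$
This is (c) for $m\ne0$. The case $m=0$ is trivial. ■

**Proposition 14.** *Let $0<\zeta<1/8$. There are a symmetric set $\Sigma\subset\mathbb Z\setminus\{0\}$ and nonnegative measures $A_\theta,B_\theta$ on $\mathbb T$, for $\theta\in\Omega$, such that:*

1. *$\hat A_\theta=\hat B_\theta$ outside $\Sigma$, and each $\hat A_\theta(m)$ is continuous in $\theta$;*
2. *the common mass $\tau_\theta$ lies in $[1-\zeta,1+\zeta]$, and $\operatorname{Re}\hat A_\theta(1)\ge1-2\zeta$, $\operatorname{Re}\hat B_\theta(1)\le-1+2\zeta$;*
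3. *every nonnegative measure $\mu$ with $\hat\mu=\hat A_\theta$ outside $\Sigma$ has the form $A_\theta+\lambda(A_\theta-B_\theta)$, with $\lambda\in\mathbb R$;*
4. *if $\theta$ is finite, $A_\theta$ has a density lying in every $L^q$, $q<\infty$, and $B_\theta$ is not absolutely continuous; if $\theta$ is infinite, $B_\theta$ is absolutely continuous and $A_\theta$ is not.*

PROOF. *Construction.* We define integers $N_j$, independent of $\theta$, and polynomials $A_j,B_j,b_j\in\mathcal T_{N_j}$ depending on $\theta_1,\dots,\theta_j$. They will satisfy $b_j\le B_j$ and $\int A_j=\int B_j$. Start with an integer $N_0\ge1/\zeta$ and
$$A_0=F_{N_0},\qquad B_0=b_0=F_{N_0}(\cdot-\tfrac12),\qquad\delta_0=\zeta .$$
At step $j\ge1$, put $k_j=2N_{j-1}+1$, $N_j^*=3N_{j-1}+1$ and $c_j(x)=\cos(2\pi k_jx)$. Define
$$(A_j^*,B_j^*,b_j^*)=\begin{cases}\big(A_{j-1}(1+c_j),\ B_{j-1},\ b_{j-1}/2\big)&\text{if }\theta_j=1,\\[2pt]\big(A_{j-1},\ B_{j-1}+b_{j-1}c_j,\ b_{j-1}(1+c_j)\big)&\text{if }\theta_j=0.\end{cases}$$
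These polynomials belong to $\mathcal T_{N_j^*}$, and $b_j^*\le B_j^*$. The Fourier coefficients of $A_{j-1}$ and $B_{j-1}$ have changed only in the range $N_{j-1}<|m|\le N_j^*$.

Apply Lemma 13 to all the pairs $(A_j^*,B_j^*)$ at once, with
$$N=N_j^*,\qquad q=j,\qquad\delta=\delta_j:=\frac{\delta_{j-1}}{2(N_{j-1}+1)} .$$
Call the outputs $N_j:=H$, $S_j$, $\eta_j$ and $(A_j,B_j)$. Put $b_j=(1-\eta_j)b_j^*$. Then $b_j\in\mathcal T_{N_j}$, and $b_j\le B_j$ by (a). Finally, let
$$\Sigma=\{1\le|m|\le N_0\}\cup\bigcup_{j\ge1}\big(\{N_{j-1}<|m|\le N_j^*\}\cup S_j\big).$$

*Properties 1 and 2.* For $|m|\le N_j$ and $i>j$, step $i$ changes the $m$-th coefficients of $A_{i-1}$ and $B_{i-1}$ by at most $\delta_i$. Moreover, $\sum_{i>j}\delta_i\le\delta_j/(N_j+1)$. Hence $A_j$ and $B_j$ converge weakly to nonnegative measures $A_\theta$ and $B_\theta$, and
$$|\hat A_\theta(m)-\hat A_j(m)|,\ |\hat B_\theta(m)-\hat B_j(m)|\ \le\ \frac{\delta_j}{N_j+1}\qquad(|m|\le N_j). \tag{3}$$
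This gives continuity in $\theta$ and, with $j=0$, property 2. By (b), the measure $w_\theta:=A_\theta-B_\theta$ has its spectrum in $\Sigma$, and
$$\hat w_\theta(m)=\hat A_j^*(m)-\hat B_j^*(m)\qquad(|m|\le N_j^*). \tag{4}$$

*Property 3.* Put $\nu=\mu-A_\theta$. As $0\notin\Sigma$, we have $\hat\nu(0)=0$ and $\|\nu\|_1\le2\tau_\theta\le3$. By (3) and the definition of $\Sigma$, the hypotheses of (c) hold at every step $j$. In view of (4), there are real numbers $\lambda_j$ with
$$|\hat\nu(m)-\lambda_j\hat w_\theta(m)|\le4\delta_j\qquad(|m|\le N_j^*).$$
Since $\hat w_\theta(1)\neq0$, the case $m=1$ shows that $\lambda_j$ has a finite limit $\lambda$. Then $\nu=\lambda w_\theta$.

*Property 4.* The construction gives
$$2^{-(\theta_1+\dots+\theta_j)}\prod_{i=1}^j(1-\delta_i)\ \le\ \int b_j\ \le\ 2^{-(\theta_1+\dots+\theta_j)}. \tag{5}$$

Let $\theta$ be finite. For each $q<\infty$ and all large $j$, we have $\|A_j-A_{j-1}\|_q\le\delta_j$. So $A_j$ converges in $L^q$. For large $j$ we also have $\hat B_j^*(k_j)=\frac12\int b_{j-1}$, which stays away from $0$ by (5). By (a) and (3), $|\hat B_\theta(k_j)-\hat B_j^*(k_j)|\le2\delta_j$. The Riemann–Lebesgue lemma shows that $B_\theta$ is not absolutely continuous.

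Let $\theta$ be infinite. Whenever $\theta_j=1$, we have $\hat A_j^*(k_j)=\frac12\int A_{j-1}\ge\frac14$. The same argument shows that $A_\theta$ is not absolutely continuous. Next,
$$(B_j-b_j)-(B_{j-1}-b_{j-1})=\tfrac12\theta_jb_{j-1}+(B_j-B_j^*)+\eta_jb_j^* .$$
The $L^1$ norm of the right-hand side is at most $\theta_j2^{-(\theta_1+\dots+\theta_j)}+2\delta_j$, which is summable. Also $\|b_j\|_1\to0$ by (5). Thus $B_j$ converges in $L^1$. ■

Let $G_\theta$ be the density of $A_\theta$ if $\theta$ is finite, and that of $B_\theta$ otherwise. By property 4, $A_\theta-B_\theta$ is never absolutely continuous. Property 3 then yields:

> **(U)** $G_\theta$ is the only nonnegative function in $L^1(\mathbb T)$ whose Fourier coefficients outside $\Sigma$ are those of $G_\theta$.

### 4.3 Passage to the real line

PROOF OF THEOREM 11. *The noise.* Let $a_k$ be proportional to $1/(k\log^2(k+1))$, with $\sum_{k\ge1}a_k=1/8$. Let $\psi$ be the probability density proportional to
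$$\prod_{k\ge1}\Big(\frac{\sin\pi a_kx}{\pi a_kx}\Big)^2,$$
a classical Ingham product. Each factor is at most $1$. For large $|x|$, at least $c|x|/\log^2|x|$ factors are at most $e^{-2}$. So $\psi$ has the decay required in the theorem.

The function $\hat\psi$ is continuous. It is proportional to the density of a sum of independent triangular variables on the intervals $[-a_k,a_k]$, so its support is exactly $[-\frac18,\frac18]$. In particular, $\psi$ is smooth. Define
$$\gamma(x)=\psi(x)\Big(1+\sum_{k\ge1,\ k/4\notin\Sigma}2^{-k}\cos\frac{\pi kx}2\Big).$$
Then $\gamma$ is even and smooth, $0\le\gamma\le2\psi$, and
$$\hat\gamma(\xi)=\hat\psi(\xi)+\sum_{k\ne0,\ k/4\notin\Sigma}2^{-|k|-1}\hat\psi(\xi-k/4).$$
The intervals $k/4+[-\frac18,\frac18]$ tile $\mathbb R$. Hence $\hat\gamma(0)=1$, and $\hat\gamma$ vanishes on $Z_0:=\Sigma+[-\frac18,\frac18]$. It is nonzero on a dense subset of $\mathbb R\setminus Z_0$.

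*The densities.* Regard a measure $A$ on $\mathbb T$ as a periodic measure on $\mathbb R$. Poisson summation gives
$$\widehat{\psi A}(\xi)=\sum_{m\in\mathbb Z}\hat A(m)\hat\psi(\xi-m). \tag{6}$$
Put $f_\theta=\psi G_\theta/\tau_\theta$. By (6), this is a probability density, and $\Lambda(f_\theta)=\operatorname{Re}\hat G_\theta(1)/\tau_\theta$. Therefore
$$\Lambda(f_\theta)\ge1-3\zeta\ \text{ for finite }\theta,\qquad\Lambda(f_\theta)\le-1+3\zeta\ \text{ for infinite }\theta. \tag{7}$$
For finite $\theta$, the decay of $\psi$ gives $f_\theta\in L^q(\mathbb R)$ for all $q<\infty$.

*Identifiability.* Let $f$ be a density with $f*\gamma=f_\theta*\gamma$, and put $h=f-f_\theta$. By continuity, $\hat h=0$ outside $Z_0$. For $|\xi|\le1/8$ and $z\in\mathbb C$ with $|z|\le1/4$, let
$$\sigma(x)=1+ze^{-2\pi i\xi x}+\bar ze^{2\pi i\xi x}\ \ge\ \tfrac12 .$$
The periodizations of $\sigma f$ and $\sigma f_\theta$ are nonnegative elements of $L^1(\mathbb T)$. By (6), the second is $\tau_\theta^{-1}\big(\int\sigma\psi\big)G_\theta$, a positive multiple of $G_\theta$. Their $m$-th Fourier coefficients differ by
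$$\hat h(m)+z\,\hat h(m+\xi)+\bar z\,\hat h(m-\xi).$$
This is zero for $m\notin\Sigma$, since the three points then lie outside $Z_0$. By (U), it is zero for every $m$. Letting $z$ vary, we get $\hat h(m+\xi)=0$ for all $m\in\mathbb Z$ and $|\xi|\le1/8$. So $\hat h$ vanishes on $Z_0$ too, and $f=f_\theta$. This proves part 1.

*The category argument.* By (6), the Fourier transform of $\psi(A_\theta-B_\theta)$ vanishes outside $Z_0$. For every $\theta$, finite or not, we therefore have
$$g_\theta:=f_\theta*\gamma=(\psi A_\theta/\tau_\theta)*\gamma .$$
By (6), property 1 of Proposition 14 and Lévy's continuity theorem, the probability measure $\psi A_\theta/\tau_\theta$ is weakly continuous in $\theta$. By Proposition 16, $\theta\mapsto g_\theta$ is continuous into $L^1$. The functions
$$u_n(\theta):=P_\theta(T_n>1-4\zeta)$$
satisfy $|u_n(\theta)-u_n(\theta')|\le n\|g_\theta-g_{\theta'}\|_1$, so they are continuous.

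The sets $U_k=\bigcup_{n\ge k}\{u_n>1-1/k\}$ are thus open. By (7) and the hypothesis on $T_n$, they contain every finite $\theta$, so they are dense. The space $\Omega$ is compact and has no isolated point, and the finite $\theta$ are countable. By Baire's theorem, $\bigcap_kU_k$ contains an infinite $\theta$. For this $\theta$ we have $\limsup_nu_n(\theta)=1$ and $\Lambda(f_\theta)\le-1+3\zeta$. This proves part 2.

For the last assertion, take for $T_n$ the integral of $\cos(2\pi x)$ against the estimator. ■

## 5 Conclusion and perspectives

For $L^p$ densities with $1<p<\infty$ and any known noise, constrained mollification is consistent at every identifiable density. Any superlinear convex integrability condition gives the same conclusion for the $L^1$ loss. Without such a condition the conclusion can fail for every estimator, because singular measures may be compatible with the law of the observations.

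Two questions are left open. The first is numerical: $D_n(\beta)$ is the diameter of an infinite-dimensional convex set, and we have not given an efficient way to compute it. The second is to characterize the noises for which the phenomenon of Theorem 11 occurs.

## 6 Appendix: reminders

### 6.1 Concentration

**Theorem 15** (Bousquet [1]). *Let $Y_1,\dots,Y_n$ be i.i.d. Let $\mathcal H$ be a countable class of functions with $Eh(Y_1)=0$, $|h|\le b$ and $Eh(Y_1)^2\le v$. Put $W=\sup_{h\in\mathcal H}n^{-1}\sum_kh(Y_k)$. For $t>0$, with probability at least $1-e^{-t}$,*
$$W\le EW+\sqrt{\frac{2t(v+2b\,EW)}n}+\frac{bt}{3n}\ \le\ 2EW+\sqrt{\frac{2vt}n}+\frac{4bt}{3n}.$$

Lemma 5 uses this with $b=2\sqrt{2R}$ and $v=2LR^{1/p}$.

### 6.2 Weak convergence

**Proposition 16.** *If $\mu_k\to\mu$ weakly in $\mathcal P$ and $\phi\in L^p(\mathbb R)$, with $1\le p<\infty$, then $\|\phi*\mu_k-\phi*\mu\|_p\to0$.*

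PROOF. By Skorokhod's representation [2], there are variables $X_k\to X$ almost surely, with laws $\mu_k$ and $\mu$. The norm is at most $E\|\phi(\cdot-X_k)-\phi(\cdot-X)\|_p$. This tends to $0$ by continuity of translations and dominated convergence. ■

**Proposition 17.** *Let $\Psi$ be as in Corollary 12, with $\Psi(t)/t\to\infty$. Put $\mathcal R(\mu)=\int\Psi(f)$ if $\mu$ has a density $f$, and $\mathcal R(\mu)=\infty$ otherwise. Then $\mathcal R$ is weakly lower semicontinuous on $\mathcal P$.*

PROOF. A weakly convergent sequence on which $\mathcal R$ is bounded is tight and uniformly integrable. By the Dunford–Pettis theorem [3], it converges for the topology $\sigma(L^1,L^\infty)$. On the densities, $\mathcal R$ is convex, and it is lower semicontinuous in $L^1$ norm by Fatou's lemma. It is therefore lower semicontinuous for $\sigma(L^1,L^\infty)$. ■
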